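# A Long-Horizon Analysis of Smoothed Quantile Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile temporal-difference learning (QTD) is analyzed with the pinball loss, but it is usually run with a smoothed loss, most often the quantile Huber loss with threshold $\kappa$. We determine what the smoothed algorithm learns, for every monotone Lipschitz smoothing and every finite irreducible chain with bounded rewards and asymptotic variance $\sigma^2>0$. At effective horizon $H$, the true return is nearly Gaussian with spread of order $\sqrt H$. We identify the limit of the learned law as $H\to\infty$ and $\kappa\to0$ at any relative rate. For the Huber loss with $\kappa\sqrt H\to\infty$, it is logistic with scale $\sigma^2/\kappa$. At a fixed threshold its spread stays bounded as $H$ grows, and more quantiles or samples do not help. Every smoothing that is minimized at zero residual recovers the true shape if and only if $\kappa\sqrt H\to0$. We also classify the smoothings that give exact values. Centered convolutions are the only ones that give exact values and escape this restriction on $\kappa$. A last-iterate bound, which needs neither reward densities nor a burn-in, transfers the long-horizon results to the stochastic algorithm after polynomially many steps.

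**Keywords:** distributional reinforcement learning; quantile temporal-difference learning; Huber loss; distributional collapse; stochastic approximation.

## 1 Introduction

Distributional reinforcement learning estimates the law of the return, so that an agent can assess risk as well as expected value [1]. QTD does this by moving $m$ atoms per state along subgradients of the pinball loss. Its tabular theory is now well developed. Rowland et al. [17] proved almost-sure convergence, and Cheng, Li, Peng and Zhang proved a finite-sample bound [5] and then minimax rates with rank-dependent step sizes [6].

These results do not cover the loss behind the method's empirical success. QR-DQN and IQN round off the corner of the pinball loss over a window of width $\kappa=1$ [7, 8]. Jullien et al. [13] observed that this change sharply narrows the learned distributions, and noted that the existing guarantees no longer apply. So we ask: *what does QTD learn once its loss is smoothed, and which smoothings are safe?*

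The difficulty is that smoothing moves each quantile by at most $\kappa$ per backup, while bootstrapping repeats the move about $H$ times. Contraction bounds the total effect by order $\kappa H$. This bound is uninformative as soon as $\kappa H$ reaches the true spread $\sqrt H$.

We instead compute the density of the learned law at each quantile level $\tau$. This is the quantity behind the variance–drift matching of [5], where it is bounded below by a multiple of $\tau(1-\tau)$. We find that it is the sum of two terms, one from discounting and one from the loss. For the Huber loss the second term is exactly $\kappa\tau(1-\tau)/\sigma^2$, and it dominates at long horizons. The lower bound of [5] then takes the form of an equality, which is the differential equation of the logistic law.

We make three contributions.

1. We identify the long-horizon law learned with any monotone Lipschitz smoothing. This yields the logistic limit, collapse of the Huber law at a fixed threshold, and the sharp condition $\kappa\sqrt H\to0$.
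2. We classify the smoothings with exact values and show that centered convolution is the only complete repair.
3. We prove a global last-iterate bound for all these smoothings and arbitrary bounded rewards.

**Related work.** The guarantees in [5, 6, 17] concern the unsmoothed loss. Collapse was demonstrated experimentally for naive expectile updates in [16] and for the Huber loss in [13], and it motivates the regularizer of [19]. To our knowledge, no limit law or sharp threshold has been published. Huber quantiles are M-quantiles [3] and need not be unique [10]. Convolution smoothing comes from quantile regression [9]; what is new here is that it is forced.

Our limiting profiles are familiar in another subject. They are the shock profiles and convex envelopes of scalar conservation laws [4, 11], which also describe diffusions that interact through their ranks [12]. We use no theorem from that literature. The finite-sample proof borrows the noise-averaging device of [2, 18] and, like [6], follows single coordinates over time intervals.

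**Paper organization.** Section 2 introduces the algorithm and the class of losses. Section 3 gives the results, Section 4 outlines the argument, and Section 5 evaluates the formulas in an example. All proofs are in Appendix A.

## 2 Problem Setup

### 2.1 Distributional policy evaluation

Fix a policy $\pi$ in a Markov decision process with finite state space $\mathcal S$. From state $s$, one step produces a reward $R\in[0,1]$ and a next state $S'$, with an arbitrary joint law. Let $P$ be the transition matrix, $\gamma\in(0,1)$ the discount factor, and $H=(1-\gamma)^{-1}$. The return is $G^\pi(s)=\sum_t\gamma^tR_t$, with mean $V^\pi(s)$. We write $W_1$ for the 1-Wasserstein distance between the laws of two random variables.

Let $\theta\in\mathbb R^{\mathcal S\times[m]}$, and let $J$ be uniform on $[m]$ and independent of everything else. The learned return and its Bellman target at $s$ are
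$$X_s=\theta(s,J),\qquad Y_s=R+\gamma\theta(S',J).$$
Write $\widehat F_s$ for the CDF of $X_s$, and set
$$\widehat V(s)=\mathbb EX_s,\qquad X_s^\circ=X_s-\widehat V(s),\qquad \widehat q_s(\tau)=\theta(s,\lceil m\tau\rceil).$$
We call $\theta$ *admissible* if each row is nondecreasing and all entries lie in $[-H,2H]$.

### 2.2 Synchronous smoothed QTD

Let $\tau_i=(2i-1)/(2m)$ and $\kappa\in(0,1]$. The *score* $\psi(\tau,u)$ is the derivative of the loss with respect to the residual $u$. At each iteration, a fresh transition $(r,s')$ is drawn from every state $s$, and
$$\theta^{(t+1)}(s,i)=\theta^{(t)}(s,i)+\frac{\alpha_t}m\sum_{j=1}^m\psi\Big(\tau_i,\frac{r+\gamma\theta^{(t)}(s',j)-\theta^{(t)}(s,i)}\kappa\Big).\tag{1}$$
The pinball score $\tau-\mathbf 1\{u<0\}$ gives ordinary QTD. The mean update is
$$h_{s,i}(\theta)=\mathbb E\,\psi\big(\tau_i,(Y_s-\theta(s,i))/\kappa\big).$$
A *fixed point* is an admissible zero of $h$. We never need it to be unique.

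### 2.3 Regularity assumptions

**Assumption 1 (Monotone smoothing).** The score $\psi:[0,1]\times\mathbb R\to\mathbb R$ is nondecreasing and $L$-Lipschitz in each argument, where $L\ge1$. For $|u|\ge1$ it equals $\tau-\mathbf 1\{u<0\}$.

Then $K_\tau(x)=\tau-\psi(\tau,-x)$ is the continuous CDF of a variable $\xi_\tau\in[-1,1]$, and it is $L$-Lipschitz in $\tau$. For $Y$ independent of $\xi_\tau$,
$$\mathbb E\,\psi\big(\tau,(Y-q)/\kappa\big)=\tau-\mathbb P(Y+\kappa\xi_\tau\le q).\tag{2}$$
Smoothing the loss therefore amounts to adding reward noise whose law depends on the level. Define the mean of this noise and the *flux* of the loss by
$$b(\tau)=\mathbb E\xi_\tau,\qquad B(\tau)=\int_0^\tau b-\tau\int_0^1b.$$
Let $\underline B$ be the largest convex function below $B$ on $[0,1]$. The three standard examples are as follows.

| Loss | Score $\psi(\tau,u)$ | $b(\tau)$ | $B(\tau)$ |
|---|---|---|---|
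| Quantile Huber | $\lvert\tau-\mathbf 1\{u<0\}\rvert\operatorname{clip}(u,-1,1)$ | $\frac12-\tau$ | $\frac12\tau(1-\tau)$ |
| Moreau envelope | $\operatorname{clip}(u,\tau-1,\tau)$ | $\frac12-\tau$ | $\frac12\tau(1-\tau)$ |
| Centered convolution | $\tau-\mathbb P(\xi\le-u)$, with $\mathbb E\xi=0$ | $0$ | $0$ |

Suppose the loss is minimized at zero residual, that is, $\psi(\tau,0)=0$ for all $\tau$. Then $\xi_0>0>\xi_1$ almost surely, so $b(0)>b(1)$. **The flux of such a loss is never convex**, and in particular it is not zero.

**Assumption 2 (Nondegenerate chain).** The matrix $P$ is irreducible, with stationary law $\mu$ and stationary mean reward $\bar r$. Let $g$ solve $g(s)=\mathbb E_s[R-\bar r+g(S')]$ with $\mu g=0$. For a transition from $S\sim\mu$, put $\Delta=R-\bar r+g(S')-g(S)$. We assume $\sigma^2:=\mathbb E\Delta^2>0$.

Since $G^\pi(s)=\bar rH+\sum_t\gamma^t\Delta_t+O(1)$, the martingale central limit theorem and a second-moment bound give
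$$\big(G^\pi(s)-V^\pi(s)\big)/\sqrt H\ \longrightarrow\ N(0,\sigma^2/2)\quad\text{in }W_1.\tag{3}$$
Constants $c,C>0$ and the symbol $O(\cdot)$ may depend on the reward process and on $\psi$. They never depend on $\gamma$, $\kappa$, $m$ or $\theta$.

## 3 Main Results

We first show that the last iterate nearly solves the fixed-point equation.

**Theorem 3.1 (Last iterate).** *Suppose Assumption 1 holds, $\theta^{(0)}$ is admissible, and the step sizes are deterministic, positive and nonincreasing, with $\alpha_0\le\kappa/L$. Then a fixed point exists and every iterate is admissible. For integers $0\le u<T$, with probability at least $1-\delta$,*
$$\|h(\theta^{(T)})\|_\infty\le14H\sqrt{\frac{L\alpha_u}\kappa\log\frac{2|\mathcal S|mT}\delta}+\frac{34H^2}{\sum_{t=u}^{T-1}\alpha_t}.\tag{4}$$

For $\alpha_t=(\kappa/L)(t+1)^{-2/3}$ and $u=\lfloor T/2\rfloor$, the bound is of order $H^2\kappa^{-1}T^{-1/3}$ up to logarithms.

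Call an admissible array *resolved* if
$$m\ge H^2\qquad\text{and}\qquad\|h(\theta)\|_\infty\le H^{-2}.$$
When $m\ge H^2$, all fixed points are resolved. So is the last iterate, with high probability, after a number of steps polynomial in $H$, $1/\kappa$ and $\log(|\mathcal S|m/\delta)$. At this resolution the pinball fixed point is within $1/2$ of the true law in $W_1$ [17]. The distortions below are therefore caused by smoothing.

**Theorem 3.2 (The learned law).** *Under Assumptions 1 and 2, take any sequence of resolved arrays with $H\to\infty$ and $\kappa\to0$. The following hold at every state $s$.*

*(i) Suppose $\kappa\sqrt H\to\lambda<\infty$, or suppose $B\equiv0$ and set $\lambda=0$. Then $X_s^\circ/\sqrt H$ converges in $W_1$ to the unique centered law whose CDF is a $C^1$ solution of*
$$\frac{\sigma^2}2F'(x)=\lambda B(F(x))-\int_{-\infty}^xy\,dF(y).\tag{5}$$
*This law is $N(0,\sigma^2/2)$ if and only if $\lambda B\equiv0$.*

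*(ii) If $\kappa\sqrt H\to\infty$, then $X_s^\circ/(\kappa H)$ converges in $W_1$ to the law with quantile function $\underline B'$.*

*(iii) If $\kappa\sqrt H\to\infty$ and $B>\underline B$ on $[\tau,\tau']$, then*
$$\kappa\{\widehat q_s(\tau')-\widehat q_s(\tau)\}=\frac{\sigma^2}2\int_\tau^{\tau'}\frac{du}{B(u)-\underline B(u)}+O\Big(\sqrt\kappa+\frac1{\kappa\sqrt H}\Big),\tag{6}$$
*where the constant may also depend on $\tau$ and $\tau'$.*

Beyond the scale $\kappa\asymp H^{-1/2}$, the loss determines the shape. Levels at which $B>\underline B$ are squeezed into a window of width $1/\kappa\ll\sqrt H$. If $B$ is negative somewhere, the law as a whole is stretched to width $\kappa H\gg\sqrt H$. The environment enters only through $\sigma^2$. By rescaling, small $\kappa$ also describes the default threshold with large rewards.

**Corollary 3.3 (Logistic limit).** *For the Huber and Moreau losses, in the regime of Theorem 3.2(iii) and for every fixed $\tau\in(0,1)$,*
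$$\widehat q_s(\tau)-\widehat q_s(1/2)=\frac{\sigma^2}\kappa\Big\{\log\frac\tau{1-\tau}+O\Big(\sqrt\kappa+\frac1{\kappa\sqrt H}\Big)\Big\}.$$

The true gap is proportional to $\sigma\sqrt H$. The learned gap is proportional to $\sigma^2$, and its leading term does not involve the horizon.

The next result takes no limit and includes the default $\kappa=1$.

**Theorem 3.4 (Fixed threshold).** *Under Assumptions 1 and 2, let $\theta$ be resolved and $\kappa\in(0,1]$.*

*(i) If $B\not\equiv0$ and $\kappa H\ge C$, then at some state either $c\kappa m$ atoms lie in one interval of length one, or $\mathbb E|X_s^\circ|\ge c\kappa H$.*

*(ii) For the Huber loss, $\max_s\mathbb E|X_s^\circ|\le C/\kappa$ for every $\gamma\in(0,1)$.*

**Corollary 3.5 (Sharp threshold).** *Suppose Assumptions 1 and 2 hold and $B\not\equiv0$, as is the case for every loss minimized at zero residual. Along any sequence of resolved arrays with $H\to\infty$ and $\kappa\in(0,1]$,*
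$$\max_sW_1\big(X_s^\circ,\ G^\pi(s)-V^\pi(s)\big)=o(\sqrt H)\quad\Longleftrightarrow\quad\kappa\sqrt H\to0.$$

It remains to consider the mean. Call $\psi$ *value-exact* if $\widehat V\to V^\pi$ along every sequence of fixed points with $m\to\infty$, for every reward process, every $\gamma$ and every $\kappa$.

**Theorem 3.6 (Safe smoothings).** *Under Assumption 1, $\psi$ is value-exact if and only if $\int_0^1b=0$ and the law of $\xi_\tau-b(\tau)$ does not depend on $\tau$. Consequently, the value-exact scores with $B\equiv0$ are precisely the centered convolutions. For these, every admissible array satisfies*
$$W_1\Big(X_s,\ G^\pi(s)+\kappa\sum_{t\ge0}\gamma^t\xi^{(t)}\Big)\le3H^2\Big(\|h(\theta)\|_\infty+\frac L{2m}\Big),\tag{7}$$
*where the $\xi^{(t)}$ are independent copies of $\xi$, independent of the return.*

The Huber loss fails on both counts, because $\operatorname{Var}\xi_\tau=\frac13-(\frac12-\tau)^2$ varies with $\tau$. The Moreau loss has exact values but collapses. A safe replacement is
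$$\psi(\tau,u)=\tau-\tfrac12+\tfrac12\operatorname{clip}(u,-1,1),$$
which agrees with the Huber score for $|u|\ge1$. It learns the true law convolved with a known noise of standard deviation at most $\kappa\sqrt H$.

## 4 Proof Sketch

The argument has a stochastic stage and a deterministic stage. The first produces an array with a small mean update, and the second describes every such array.

### 4.1 Stage I: the mean update decreases from any admissible start

Filter out the sampling noise, and suppose $\|h\|_\infty\le M$. Monotonicity shows that a coordinate of $h$ which falls below roughly $\gamma M$ stays below that level. A coordinate which stays above it pushes its atom in one direction at a speed of order $M$. The atom is confined to an interval of length $3H$, so this cannot last long. Repeating the argument gives (4).

### 4.2 Stage II: the density balances discounting and flux

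We first express the equation $h\approx0$ in terms of CDFs. Put $k(\tau,x)=\mathbf 1\{x\ge0\}-K_\tau(x)$. This function is bounded by one, vanishes for $|x|\ge1$, and has integral $b(\tau)$ in $x$.

**Lemma 4.1 (One backup).** *Let $\theta$ be admissible, and let $\varepsilon=\|h(\theta)\|_\infty+L/(2m)$. The function*
$$e_s(q)=\widehat F_s(q)-\mathbb E\,K_{\widehat F_s(q)}\big((q-Y_s)/\kappa\big)$$
*is bounded by $\varepsilon$ in absolute value and vanishes outside $[-H,2H]$. Moreover, $W_1(X_s,Y_s)\le2\kappa+3H\varepsilon$, and for $\phi\in C^1$,*
$$\mathbb E\phi(X_s)-\mathbb E\phi(Y_s)=\kappa\,\mathbb E\!\int_{-1}^1\!\phi'(Y_s+\kappa z)\,k\big(\widehat F_s(Y_s+\kappa z),z\big)\,dz-\int\phi'e_s.\tag{8}$$

The learned law is discrete, so we blur it at a scale $\ell\ge1$. Take a transition $(S,R,S')$ with $S\sim\mu$, and an independent $W$ with density $\varphi(x)=1/(\pi\cosh x)$. Set
$$Z=\theta(S',J)-g(S')+\ell W,\qquad\bar v=\mathbb EZ=\mu\widehat V.$$
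Let $F$, $f$ and $Q$ be the CDF, density and quantile function of $Z$, and define
$$\Gamma(\tau)=\int_0^\tau(\bar v-Q),\qquad f^*=\sup f,\qquad\Gamma^*=\max\Gamma=\tfrac12\mathbb E|Z-\bar v|.$$
The function $\Gamma$ is concave, vanishes at $0$ and $1$, and satisfies $\Gamma''=-1/f(Q)$.

**Lemma 4.2 (Density identity).** *Under Assumptions 1 and 2, let $\theta$ be resolved, and put*
$$\mathcal E=\Big(\kappa\ell+\frac1\ell\Big)f^*+\frac{\Gamma^*}{H\ell}+\frac\ell H.$$
*Then $\max_s\|\widehat F_s-F\|_\infty\le C(\ell f^*+\mathcal E)$, and*
$$\sup_x\Big|\frac{\sigma^2}2f(x)-\kappa B(F(x))-\frac{\Gamma(F(x))}H\Big|\le C\mathcal E.\tag{9}$$

Equation (9) balances the mass crossing a point $x$ in one backup. Reward noise moves mass outward, discounting pulls it inward, and the loss transports the amount $\kappa B$.

### 4.3 Completing the proof of Theorem 3.2

For a suitable $\ell$, the error $\mathcal E$ is a small multiple of the terms in (9), so no prior regularity of the learned law is needed. The identity becomes a second-order equation for $\Gamma$ that obeys a maximum principle. All three limits follow from this equation.

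## 5 Numerical Illustration

Take one state with fair coin rewards, so $\sigma^2=1/4$, and let $\kappa=0.1$. The table gives the distance between the $0.1$ and $0.9$ quantiles according to the leading terms of (3), (6) and (7). These are evaluations of the formulas, and no simulations were run.

| $H$ | True return | Huber loss | Uniform convolution |
|---|---|---|---|
| $10^4$ | 90.6 | 11.0 | 91.2 |
| $10^6$ | 906 | 11.0 | 912 |

On Atari, Jullien et al. [13] report a normalized distance of $1.25$ without the Huber loss and $0.144$ with it. Their setting lies outside our assumptions, but the effect has the direction predicted here.

## 6 Conclusion

At long horizons, a smoothed loss with nonzero flux replaces the shape of the return distribution by a shape of its own. This happens for every monotone Lipschitz smoothing that is minimized at zero residual, and centered convolution is the only way to avoid it while keeping exact values.

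Our analysis is tabular and synchronous. The long-horizon results require $m\ge H^2$, and their constants depend on the chain. We do not identify the exact profile at fixed $\kappa$, and we do not claim that the rate in (4) is optimal.

## References

1. M. G. Bellemare, W. Dabney and M. Rowland. *Distributional Reinforcement Learning*. MIT Press, 2023.
2. M. Bravo and R. Cominetti. Stochastic fixed-point iterations for nonexpansive maps: convergence and error bounds. *SIAM J. Control Optim.*, 2024.
3. J. Breckling and R. Chambers. M-quantiles. *Biometrika*, 1988.
4. Y. Brenier and E. Grenier. Sticky particles and scalar conservation laws. *SIAM J. Numer. Anal.*, 1998.
5. Z. Cheng, X. Li, Y. Peng and Z. Zhang. A finite-sample analysis of quantile temporal-difference learning. arXiv:2608.27313, 2026.
6. Z. Cheng, X. Li, Y. Peng and Z. Zhang. Is quantile temporal-difference learning minimax optimal in Wasserstein distances? arXiv:2612.42101, 2026.
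7. W. Dabney, M. Rowland, M. G. Bellemare and R. Munos. Distributional reinforcement learning with quantile regression. *AAAI*, 2018.
8. W. Dabney, G. Ostrovski, D. Silver and R. Munos. Implicit quantile networks for distributional reinforcement learning. *ICML*, 2018.
9. M. Fernandes, E. Guerre and E. Horta. Smoothing quantile regressions. *J. Bus. Econom. Statist.*, 2021.
10. J. L. Hau et al. Q-learning for quantile MDPs: a decomposition, performance, and convergence analysis. arXiv:2410.24128, 2024.
11. A. M. Il'in and O. A. Oleinik. Asymptotic behavior of solutions of the Cauchy problem for some quasilinear equations for large values of time. *Mat. Sbornik*, 1960.
12. B. Jourdain and J. Reygner. Propagation of chaos for rank-based interacting diffusions and long time behaviour of a scalar quasilinear parabolic equation. *Stoch. PDE: Anal. Comp.*, 2013.
13. S. Jullien et al. Distributional reinforcement learning with dual expectile-quantile regression. *UAI*, 2025.
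14. B. Ya. Levin. *Lectures on Entire Functions*. AMS, 1996.
15. S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*. Cambridge University Press, 2009.
16. M. Rowland et al. Statistics and samples in distributional reinforcement learning. *ICML*, 2019.
17. M. Rowland et al. An analysis of quantile temporal-difference learning. *JMLR*, 2024.
18. J. N. Tsitsiklis. Asynchronous stochastic approximation and Q-learning. *Machine Learning*, 1994.
19. Z. Zhang, M. Yang, R. Chen, S. Xie and H. Xiong. Quantile geometry regularization for distributional reinforcement learning. arXiv:2605.08182, 2026.

## Appendix A: Proofs for Sections 3 and 4

### A.1 Proof of Theorem 3.1: Last iterate

Put $\beta=L/\kappa\ge1$, so that $\alpha_t\beta\le1$. The right side of (1) is nondecreasing in the updated coordinate, in each target, and in $\tau_i$. Hence the update preserves the order between arrays and the order within each row.

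It moves the constant array $2H$ downward, since every residual is then $r-2\le-\kappa$. Likewise, it moves the constant array $-H$ upward. Admissibility is therefore preserved. The same holds for $\theta\mapsto\theta+h(\theta)/\beta$, so Brouwer's theorem gives a fixed point.

**Filtering the noise.** Write (1) as $\theta^{(t+1)}=\theta^{(t)}+\alpha_t\{h(\theta^{(t)})+\zeta_{t+1}\}$. Given the past, each coordinate of $\zeta_{t+1}$ is centered and lies in an interval of length one. Define
$$w_u=0,\qquad w_{t+1}=(1-\beta\alpha_t)w_t+\alpha_t\zeta_{t+1}.$$
Then $\beta w_t$ is a combination of the noise terms with deterministic weights in $[0,\beta\alpha_u]$ that sum to at most one. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,
$$\max_{u\le t\le T}\beta\|w_t\|_\infty\le\nu:=\sqrt{\beta\alpha_u\log(2|\mathcal S|mT/\delta)}.$$
We work on this event. Since $\|h\|_\infty\le1$, we may assume $12H\nu\le1$.

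Set $y_t=\theta^{(t)}-w_t$ and $z_t=h(y_t)$. As $h$ is $2\beta$-Lipschitz,
$$y_{t+1}=y_t+\alpha_t(z_t+p_t),\qquad\|p_t\|_\infty\le3\nu.$$
Taking secant slopes of $\psi$, we obtain for each coordinate $a$ and any arrays $y,y'$
$$h_a(y')-h_a(y)=\gamma\sum_{a'}d_{aa'}(y'-y)_{a'}-d_a(y'-y)_a,$$
where $d_{aa'}\ge0$ and $d_a=\sum_{a'}d_{aa'}\le\beta$. For either sign, and with $d_a$ depending on $t$, it follows that
$$\pm z_{t+1,a}\le(1-\alpha_td_a)(\pm z_{t,a})+\alpha_td_a\big(\gamma\|z_t\|_\infty+6\nu\big).\tag{10}$$

**One reduction.** Let $\omega=1-1/(2H)$, and suppose $\|z_n\|_\infty\le M$ with $12H\nu\le M\le1$. Then $\gamma M+6\nu\le\omega M$. By (10), the bound $\|z_t\|_\infty\le M$ persists. Each inequality $\pm z_{t,a}\le\omega M$ also persists once it holds.

So if $\pm z_{n',a}>\omega M$, the same was true throughout $[n,n']$. In that case $y_{\cdot,a}$ has moved by at least
$$(M/2-3\nu)\sum_{t=n}^{n'-1}\alpha_t\ge\frac M4\sum_{t=n}^{n'-1}\alpha_t.$$
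This coordinate stays in an interval of length $3H+2\nu/\beta\le4H$, so the sum is at most $16H/M$. Since $\alpha_t\le1$, the bound improves permanently to $\omega M$ after steps of total size at most $17H/M$.

**Iteration.** Suppose $x:=\|z_T\|_\infty>12H\nu$. The reductions at the levels $M=\omega^j\ge x$, $j\ge0$, cannot all be complete by time $T$. Thus
$$\sum_{t=u}^{T-1}\alpha_t\le\sum_{j:\,\omega^j\ge x}\frac{17H}{\omega^j}\le\frac{34H^2}x.$$
Together with $\|h(\theta^{(T)})\|_\infty\le\|z_T\|_\infty+2\nu$, this proves (4). ∎

### A.2 Proof of Lemma 4.1: One backup

We have $e_s(q)=\mathbb E\psi(\widehat F_s(q),(Y_s-q)/\kappa)$. Suppose $\widehat F_s(q)=i/m$. If $i\ge1$, then $q\ge\theta(s,i)$, so $e_s(q)\le h_{s,i}(\theta)+L/(2m)$. If $i=0$, then $e_s(q)\le0$. The lower bound follows in the same way from $q<\theta(s,i+1)$, or from $\psi(1,\cdot)\ge0$ when $i=m$. Since $Y_s\in[-H+1,2H-1]$, the function $e_s$ vanishes outside $[-H,2H]$.

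By the definition of $k$,
$$\mathbb P(Y_s\le q)-\widehat F_s(q)=\mathbb E\,k\big(\widehat F_s(q),(q-Y_s)/\kappa\big)-e_s(q).$$
Integrating the absolute value gives the $W_1$ bound. Integrating against $\phi'$ and substituting $q=Y_s+\kappa z$ gives (8). ∎

### A.3 Proof of Lemma 4.2: Density identity

The Poisson solution $g$ serves as the usual corrector for the Markov dependence [15]. Irreducibility gives, for every $v\in\mathbb R^{\mathcal S}$,
$$\|v-\mu v\|_\infty\le C\|v-Pv\|_\infty.\tag{11}$$
For a resolved array, $\varepsilon\le C/H^2$. Lemma 4.1 then gives $|\widehat V(s)-\mathbb EY_s|\le C(\kappa+1/H)$. Averaging over $\mu$, and separately applying (11) with $\|\widehat V\|_\infty\le2H$, we obtain
$$|\bar r-\bar v/H|\le C(\kappa+1/H),\qquad\|\widehat V-\bar v\|_\infty\le C.\tag{12}$$

Put $X=\theta(S',J)$, $Y=R+\gamma X$, $\tilde X=X-g(S')$ and $\tilde Y=Y-g(S)$. Then
$$\tilde Y=\tilde X+\Delta+D,\qquad D=\bar r-X/H.$$
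Here $\Delta$ and $D$ are bounded, and $\mathbb E[\Delta\mid S]=0$.

Let $\varphi_\ell$ and $\Phi_\ell$ be the density and CDF of $\ell W$, and let $\Psi_\ell$ be a primitive of $\Phi_\ell$. Because $|\varphi'|\le\varphi$,
$$|\varphi_\ell'|\le\varphi_\ell/\ell,\qquad\varphi_\ell(x+t)\le e^{|t|}\varphi_\ell(x).$$
So for any $N$ with $|N|\le C$, the expectation of $\varphi_\ell(x-\tilde X+N)$ is $O(f^*)$. This remains true conditionally on $S=s$, since $\mu(s)>0$. We use this fact for every Taylor remainder below.

Next, write $D=(\bar r-\bar v/H)-g(S')/H-(\tilde X-\bar v)/H$. Using (12), $\varphi_\ell\le1/\ell$ and $\mathbb E|\tilde X-\bar v|\le2\Gamma^*$, we get
$$\mathbb E\big[|D|\,\varphi_\ell(x-\tilde X)\big]\le C\mathcal E.\tag{13}$$

**Step 1: all states have nearly the same blurred law.** Let $F_s(x)=\mathbb E\Phi_\ell(x-X_s+g(s))$ and $f_s=F_s'$. Their $\mu$-averages are $F$ and $f$.

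Apply (8) to $\phi(q)=\varphi_\ell(x-q+g(s))$, and then replace $\tilde Y$ by $\tilde X$. This gives
$$f_s(x)=\mathbb E_sf_{S'}(x)+O\big((f^*+\varepsilon)/\ell\big).$$
By (11), $f_s=f+O(\mathcal E)$.

Now apply (8) to $\phi(q)=\Phi_\ell(x-q+g(s))$. Its right side is $O(\kappa f^*+\varepsilon)$. A first-order expansion and (13) give
$$F_s(x)=\mathbb E_sF_{S'}(x)-\mathbb E_s[\Delta f_{S'}(x)]+O(\mathcal E).$$
The middle term is $O(\mathcal E)$, because $\mathbb E_s\Delta=0$ and $f_{S'}=f+O(\mathcal E)$. By (11) again, $F_s=F+O(\mathcal E)$.

**Step 2: balance across $x$.** Define $d=\int_{-1}^1k(\widehat F_S(Y+\kappa z),z)\,dz$. Apply (8) to $\phi(q)=\Psi_\ell(x-q+g(s))$ and average over $\mu$. Since $S$ and $S'$ have the same law,
$$\mathbb E\Psi_\ell(x-\tilde Y)-\mathbb E\Psi_\ell(x-\tilde X)=\kappa\,\mathbb E[d\,\Phi_\ell(x-\tilde X)]+O(\kappa f^*+H\varepsilon).$$
By a second-order expansion and (13), the left side equals
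$$-\mathbb E[\Delta F_{S'}(x)]-\mathbb E[D\,\Phi_\ell(x-\tilde X)]+\tfrac12\mathbb E[\Delta^2f_{S'}(x)]+O(\mathcal E).$$
By Step 1, the first term is $O(\mathcal E)$ and the third is $\sigma^2f(x)/2+O(\mathcal E)$. As $W$ is independent of all other variables,
$$\tfrac12\sigma^2f(x)=\mathbb E\big[(D+\kappa d)\mathbf 1\{Z\le x\}\big]+O(\mathcal E).\tag{14}$$

**Step 3: identifying the two drifts.** Since $f_s\le Cf^*$, an interval of length $\ell$ has mass at most $C\ell f^*$ under the law of $X_s$. Hence
$$|\widehat F_s(q)-\widehat F_s(q')|\le Cf^*(\ell+|q-q'|).$$
Because $F_s(x)=\mathbb E\widehat F_s(x+g(s)-\ell W)$, Step 1 yields $\|\widehat F_s-F\|_\infty\le C(\ell f^*+\mathcal E)$. This is the first claim.

For $|z|\le1$ we have $|Y+\kappa z-Z|\le C+\ell|W|$, and $k$ is Lipschitz in its first argument. Therefore
$$\mathbb E|d-b(F(Z))|\le C(\ell f^*+\mathcal E),\qquad\mathbb E|D-(\bar r-Z/H)|\le C\ell/H.$$
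Insert these bounds into (14). Since $F(Z)$ is uniform,
$$\tfrac12\sigma^2f(x)=\kappa B(F(x))+\frac{\Gamma(F(x))}H+\Big(\bar r-\frac{\bar v}H+\kappa\int_0^1b\Big)F(x)+O(\mathcal E).$$
Letting $x\to\infty$ shows that the quantity in parentheses is $O(\mathcal E)$. This proves (9). ∎

### A.4 Proof of Theorem 3.2 and Corollary 3.3: The learned law

**Absorbing the error.** Let $\rho=\sqrt\kappa+H^{-1/4}\to0$, and put $\ell=1/\rho$ and $\Lambda=\kappa\|B\|_\infty+H^{-1/2}$. Then
$$\mathcal E\le2\rho\,(f^*+\Gamma^*/H+H^{-1/2}).$$
For small $\rho$, (9) gives $f^*\le C(\Lambda+\Gamma^*/H)$. So the error in (9) is at most $C\rho(\Lambda+\Gamma^*/H)$.

Suppose $\Gamma^*/H\ge8\Lambda$. For small $\rho$, this error is then at most $\Gamma^*/(8H)$. On the interval where $\Gamma\ge\Gamma^*/2$, (9) gives
$$\frac{\sigma^2}{2|\Gamma''|}\ge\frac{\Gamma^*}{4H}.$$
Expanding $\Gamma$ from its maximizer to an endpoint of this interval yields $\Gamma^*/2\le\sigma^2H/\Gamma^*$, so $\Gamma^*\le\sigma\sqrt{2H}$.

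In all cases, therefore, $\Gamma^*/H$ and $f^*$ are $O(\Lambda)$. Since $\Lambda\le C\rho^2$, we conclude that, uniformly on $(0,1)$,
$$\frac{\sigma^2}{2|\Gamma''|}=\kappa B+\frac\Gamma H+O(\rho\Lambda),\qquad\text{and}\qquad\max_s\|\widehat F_s-F\|_\infty\le C\rho.\tag{15}$$

**From $\Gamma$ to the learned law.** Index the sequence by $n$. Let $a_n\ge\sqrt H$, and suppose $\Gamma_n:=\Gamma/a_n$ converges uniformly on $[0,1]$ to some $\Gamma_\infty$. By concavity, the derivatives converge almost everywhere. Also $\int|\Gamma_n'|=2\max\Gamma_n\to\int|\Gamma_\infty'|$, so they converge in $L^1$. Thus $(Z-\bar v)/a_n$ converges in $W_1$ to the centered law with quantile function $-\Gamma_\infty'$.

By (15), $(X_s-\bar v)/a_n$ has the same weak limit. It is uniformly integrable, because $|X-Z|\le C+\ell|W|$ with $\ell=o(a_n)$, and the law of $X$ dominates $\mu(s)$ times that of $X_s$. Hence $X_s^\circ/a_n$ converges in $W_1$ to this law too.

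**Part (i).** Take $a_n=\sqrt H$. Equation (15) becomes
$$\frac{\sigma^2}{2|\Gamma_n''|}=\lambda B+\Gamma_n\quad\text{up to a uniform error }\epsilon_n\to0.\tag{16}$$
A positive maximum of $\Gamma_n-\Gamma_{n'}$ is interior, and there $|\Gamma_n''|\ge|\Gamma_{n'}''|$. Subtracting the two equations, and then exchanging $n$ and $n'$, gives $\|\Gamma_n-\Gamma_{n'}\|_\infty\le\epsilon_n+\epsilon_{n'}$. So $\Gamma_n$ converges uniformly.

The CDFs $F_n$ of $(Z-\bar v)/\sqrt H$ satisfy $\frac12\sigma^2F_n'=(\lambda B+\Gamma_n)(F_n)+o(1)$. They are uniformly Lipschitz and converge weakly, hence uniformly. Their derivatives then converge uniformly as well, and the limit solves (5).

For uniqueness, let $\tilde F$ be any centered $C^1$ solution, with associated function $\tilde\Gamma$. It solves the autonomous equation $\frac12\sigma^2\tilde F'=(\lambda B+\tilde\Gamma)(\tilde F)$, whose right side is locally Lipschitz on $(0,1)$. That side has no zero in $(0,1)$, since otherwise $\tilde F$ would be constant. Thus $\tilde\Gamma$ satisfies (16) with no error, and the same comparison gives $\tilde\Gamma=\Gamma_\infty$.

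Finally, $N(0,\sigma^2/2)$ satisfies (5) with the term $\lambda B$ removed. It therefore satisfies (5) exactly when $\lambda B\equiv0$.

**Part (ii).** Take $a_n=\kappa H$, and let $t=\sigma/(\kappa\sqrt H)\to0$. Dividing (15) by $\kappa$ gives
$$\frac{t^2}{2|\Gamma_n''|}=B+\Gamma_n+O(\rho).\tag{17}$$
The left side is positive, so $\Gamma_n+C\rho$ is a concave majorant of $-B$. Hence $\Gamma_n\ge-\underline B-C\rho$.

For the reverse bound, take an affine function $l\ge-B$ and put $p(\tau)=l(\tau)+t\tau(1-\tau)$. A positive maximum of $\Gamma_n-p$ is interior, and there $|\Gamma_n''|\ge2t$. At that point, (17) gives
$$\Gamma_n-p\le\Gamma_n+B\le t/4+C\rho.$$
So $\Gamma_n\le l+t/2+C\rho$ everywhere. Taking the infimum over $l$, we obtain
$$\|\Gamma_n+\underline B\|_\infty\le t/2+C\rho,\tag{18}$$
which proves (ii).

**Part (iii).** Equations (15) and (18) give
$$\frac{\sigma^2}{2\kappa Q'}=B-\underline B+O(t+\rho).$$
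On a neighborhood of $[\tau,\tau']$, the function $B-\underline B$ is bounded away from zero. We may therefore invert this relation and integrate it.

By (15), $\widehat q_s(u)$ lies between $Q(u-C\rho)$ and $Q(u+C\rho)$ for $u\in\{\tau,\tau'\}$. Since eventually $\rho\le2\sqrt\kappa$, this proves (6). Corollary 3.3 is the case $B(\tau)=\tau(1-\tau)/2$, for which $\underline B=0$. ∎

### A.5 Proof of Theorem 3.4 and Corollary 3.5: Fixed threshold

**Part (i).** Lemma 4.2 with $\ell=1$ gives
$$\kappa\|B\|_\infty\le C(f^*+\Gamma^*/H+1/H).$$
Here $f^*\le C\max_s\sup_x\mathbb P(X_s\in[x,x+1])$. By (12), also $\Gamma^*\le C+\max_s\mathbb E|X_s^\circ|$. For large $\kappa H$ the terms of order $1/H$ can be absorbed, and one of the two alternatives follows.

**Part (ii).** We may assume $H\ge3$, since otherwise admissibility suffices. For the Huber score,
$$k(\tau,z)=(\mathbf 1\{z\ge0\}-\tau)(1-|z|)_+.$$
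Let $N$ be independent with density $(1-|z|)_+$, and put $Z_s=Y_s+\kappa N$. Applying (8) to $\phi(q)=(q-\mathbb EY_s)^2$ gives
$$\mathbb E(X_s-\mathbb EY_s)^2-\operatorname{Var}Y_s=2\kappa^2\mathbb EN_+-2\kappa\operatorname{Cov}\big(Z_s,\widehat F_s(Z_s)\big)+O(H^2\varepsilon).$$
Consequently,
$$2\kappa\operatorname{Cov}\big(Z_s,\widehat F_s(Z_s)\big)\le\operatorname{Var}Y_s-\operatorname{Var}X_s+C.\tag{19}$$

We now bound the covariance from below. Let $\Gamma_s$ be the concave function associated with $Z_s$ as in Section 4.2, and let $p_i=\mathbb P(Z_s<\theta(s,i))$. The covariance equals $m^{-1}\sum_i\Gamma_s(p_i)$, and concavity gives
$$\Gamma_s(p)\ge\tfrac12\min(p,1-p)\,\mathbb E|Z_s-\mathbb EZ_s|.$$
At least a third of the levels lie in $[1/4,3/4]$. For each of them,
$$\mathbb EK_{\tau_i}\big((\theta(s,i)-Y_s)/\kappa\big)=\tau_i-h_{s,i}\in[1/8,7/8].$$
Directly from the formulas, $\mathbb P(N\le z)\ge K_\tau(z)^2/2$ and $\mathbb P(N>z)\ge(1-K_\tau(z))^2/2$. Jensen's inequality thus gives $\min(p_i,1-p_i)\ge1/128$ at these levels. So the covariance is at least $c\,\mathbb E|Z_s-\mathbb EZ_s|\ge c\,\mathbb E|Y_s-\mathbb EY_s|$.

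For the right side of (19), use
$$\operatorname{Var}Y_s=\gamma^2\sum_{s'}P(s,s')\operatorname{Var}X_{s'}+\operatorname{Var}_s\big(R+\gamma\widehat V(S')\big).$$
The last term is bounded, by (12). So the $\mu$-average of the right side of (19) is at most $C$, and $\mathbb E|Y_s-\mathbb EY_s|\le C/\kappa$ for every $s$. Since $W_1(X_s,Y_s)\le C$, the same bound holds for $\mathbb E|X_s^\circ|$. ∎

**Corollary 3.5.** If $\kappa\sqrt H\to0$, apply Theorem 3.2(i) and (3). Otherwise, pass to a subsequence of one of the following types.

- If $\kappa$ is bounded below, both alternatives in Theorem 3.4(i) contradict convergence to a Gaussian at scale $\sqrt H$.
- If $\kappa\sqrt H\to\lambda\in(0,\infty)$, the limit in Theorem 3.2(i) differs from (3).
- If $\kappa\to0$, $\kappa\sqrt H\to\infty$ and $\underline B\not\equiv0$, Theorem 3.2(ii) gives $\mathbb E|X_s^\circ|/\sqrt H\to\infty$.
- If $\kappa\to0$, $\kappa\sqrt H\to\infty$ and $\underline B\equiv0$, then $B>\underline B$ on some interval. Theorem 3.2(iii) gives two distinct levels whose quantiles are $o(\sqrt H)$ apart.

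Each case rules out convergence to the limit in (3). ∎

### A.6 Proof of Theorem 3.6: Safe smoothings

**Sufficiency.** Suppose $\xi_\tau$ has the law of $\xi+b(\tau)$, where $\mathbb E\xi=0$. By (2), at a fixed point $\theta(s,i)-\kappa b(\tau_i)$ is a $\tau_i$-quantile of $Y_s+\kappa\xi$. This variable lies in an interval of length $3H$, so the average of these quantiles is within $3H/m$ of its mean. Hence
$$\widehat V(s)=\mathbb E_s[R+\gamma\widehat V(S')]+\kappa\int_0^1b+O(H/m).$$
It follows that $\widehat V\to V^\pi+\kappa H\int_0^1b$. Such a score is value-exact exactly when $\int_0^1b=0$.

**Necessity.** Let $\psi$ be value-exact. It suffices to show that the laws of the $\xi_\tau$ are translates of one another.

Fix $\tau\in(0,1)$, $\eta\in(0,1-\tau)$ and $y\in[0,2]$. Take one state and $\kappa=1/10$. Let $R/\kappa$ take the values $0,\ 4,\ 4+y,\ 10$ with probabilities $\tau,\ \eta/2,\ \eta/2,\ 1-\tau-\eta$.

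For each $x$, the continuous function
$$p\mapsto p-\mathbb EK_p(x-R/\kappa)=\mathbb E\psi(p,R/\kappa-x)$$
is strictly increasing, because $\mathbb P(|R/\kappa-x|\ge1)>0$. It has a unique zero $p(x)\in[0,1]$.

Choose $\gamma_n\to0$, and then $m_n\to\infty$ so quickly that the learned values of the corresponding fixed points tend to $\mathbb ER$. By Lemma 4.1, their CDFs at $\kappa x$ tend to $p(x)$. Bounded convergence gives
$$\int\{p(x)-\mathbb P(R/\kappa\le x)\}\,dx=0.\tag{20}$$
Outside $[1,9]$, the integrand does not depend on $y$. On $[1,9]$ we have $p=\tau+\eta v$, where
$$v(x)=M_{\tau+\eta v(x)}(x),\qquad M_\tau(x)=\tfrac12\{K_\tau(x-4)+K_\tau(x-4-y)\}.$$
The difference between $M_\tau$ and the CDF of the uniform law on $\{4,4+y\}$ has integral $-b(\tau)$. So (20) shows that $\int_1^9(v-M_\tau)\,dx$ does not depend on $y$.

By Fubini's theorem, for almost every $\tau$ the derivative $\partial_\tau K_\tau(x)$ exists for almost every $x$. For such $\tau$, as $\eta\to0$, the ratio $(v-M_\tau)/\eta$ converges boundedly to $M_\tau\,\partial_\tau M_\tau$. Hence $\int M_\tau\,\partial_\tau M_\tau\,dx$ does not depend on $y$. Neither does $\int\partial_\tau M_\tau\,dx$. Therefore the $\tau$-derivative of
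$$\int M_\tau(1-M_\tau)\,dx=\tfrac14\{A_\tau(0)+A_\tau(y)\},\qquad A_\tau(y):=\mathbb E|y+\xi_\tau-\xi_\tau'|,$$
does not depend on $y$. Here $\xi_\tau'$ is an independent copy of $\xi_\tau$.

Now $A_\tau(2)=2$, and $A_\tau(y)$ is Lipschitz in $\tau$. So $A_\tau(y)$ is constant in $\tau$ for every $y\in[0,2]$, and hence for every real $y$. Differentiating twice in $y$ shows that the law of $\xi_\tau-\xi_\tau'$ does not depend on $\tau$.

Let $\chi_\tau(z)=\mathbb Ee^{z\xi_\tau}$, an entire function of exponential type. We have shown that $\chi_\tau(z)\chi_\tau(-z)$ does not depend on $\tau$. The zeros of all the $\chi_\tau$ therefore lie in one discrete set. Since $\chi_\tau$ is continuous in $\tau$, locally uniformly in $z$, the argument principle shows that their multiplicities are constant in $\tau$.

Hadamard's factorization theorem [14] states, in particular, that two entire functions of order at most one with the same zeros differ by a factor $e^{a+a'z}$. Comparing values and derivatives at zero gives
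$$\chi_\tau(z)=e^{(b(\tau)-b(0))z}\chi_0(z).$$
The laws are thus translates of one another.

**Convolutions.** If $\int_0^1b=0$ and $B\equiv0$, then $b\equiv0$. So a value-exact score with zero flux has $\xi_\tau$ distributed as one centered variable $\xi$ for all $\tau$, and the converse is immediate.

For such a score, Lemma 4.1 gives $W_1(X_s,Y_s+\kappa\xi)=\int|e_s|\le3H\varepsilon$. The distributional Bellman operator with rewards $R+\kappa\xi$ is a $\gamma$-contraction in $\max_sW_1$ [1]. Its fixed point is the law of $G^\pi(s)+\kappa\sum_t\gamma^t\xi^{(t)}$. Dividing the one-step error by $1-\gamma$ proves (7). ∎
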